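# Last Iterates of Decentralized SGD: Fast Rates by Time-Shift Stability and an Unavoidable Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD (D-SGD) returns its final iterate, but most of its risk analysis controls time averages. We determine the price of this difference, up to logarithmic factors, for convex smooth losses and constant step sizes. Under interpolation, the last iterate has training error $O(\log^3T/T)$ on every connected symmetric network and for every stable step size. For least squares the rate is $O(1/T)$. For a single agent at step size $1/L$, the best previous rates we know of are $T^{-1/2}$ and $T^{-3/4}$, respectively. We then show that the logarithms cannot all be removed. With $m$ agents, the last iterate can lose a factor of order $\eta L\log T/(m\log\log T)$ against the time-averaged rate. Hence the logarithm-free excess risk bounds stated by Zeng and Lei (2025) fail in general, and we prove corrected ones. Our upper bounds apply algorithmic stability to two runs of different ages. Our lower bound uses sampling noise to drive rotations inside a convex problem.

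## 1. Introduction

In D-SGD, each of $m$ agents holds $n$ examples, takes stochastic gradient steps on them, and averages its model with those of its neighbors (Lian et al., 2017). The main statistical question is whether the model available at the end of training is as good as one learned from all $mn$ examples.

Zeng and Lei (2025) studied this question without a Lipschitz assumption. For the final network average $\bar\theta^{(T)}$, they stated excess risk bounds of order $1/\sqrt{mn}$ in general and $1/(mn)$ under low noise. Their stability theorem concerns the last iterate, while their convergence theorem concerns the time average. The proof of their Theorem 4.8 joins the two through

$$R_S(\bar\theta^{(T)})\le \frac1T\sum_{t=0}^{T-1}R_S(\bar\theta^{(t)}),\tag{1.1}$$

where $R_S$ is the training error. This inequality is used without proof.

Even for one agent, (1.1) hides a basic problem. Suppose the losses are convex and $L$-smooth, and some model fits all examples. With step size $\eta$, the right-hand side decays like $1/T$. The best bound we know for the left-hand side decays like $T^{-1+\eta L/2}$ (Attia et al., 2025). We show that the worst-case behavior lies strictly between these two rates. Our contributions are as follows.

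- We prove that the last iterate loses only a polylogarithmic factor, for every stable step size. This gives excess risk bounds for the model that D-SGD actually returns.
- For least squares we prove the rate $O(1/T)$ with no logarithm. The one-agent case includes the randomized Kaczmarz method.
- We construct convex smooth problems on which (1.1) fails by a factor of order $\log T/\log\log T$, on any fixed connected symmetric network. For small step sizes, the construction matches the sampling term of our upper bound up to $\log\log T$, including its dependence on $m$.

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2. Related Work

### 2.1. Algorithmic Stability and Decentralized SGD

Stability bounds generalization through sensitivity to one example (Bousquet and Elisseeff, 2002). Hardt et al. (2016) applied it to SGD, and Lei and Ying (2020) removed their Lipschitz assumption. Richards and Rebeschini (2020), Le Bars et al. (2024) and Zeng and Lei (2025) treated D-SGD. The last of these papers keeps the negative term supplied by co-coercivity and uses it to absorb a consensus error. We use the same term to control how gradients vary over time.

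Koloskova et al. (2020) and Takezawa et al. (2026) give convergence rates for D-SGD, and Versini et al. (2026) analyze it as a Markov chain. Wu et al. (2026) obtain last-iterate rates for the projected decentralized subgradient method. We view D-SGD as a gradient method on a penalized objective, following Yuan et al. (2016).

### 2.2. Last Iterates

For nonsmooth losses, the last iterate of SGD loses at most a logarithm (Shamir and Zhang, 2013), and this loss occurs (Harvey et al., 2019). Decaying step sizes tuned to the horizon avoid it (Jain et al., 2019; Liu and Zhou, 2024).

For convex smooth losses, Attia et al. (2025) and Garrigos et al. (2025) give constant-step bounds with a factor $T^{\Theta(\eta L)}$. Under interpolation, taking $\eta L\asymp1/\log T$ yields the rate $\log T/T$, first shown for least squares by Varre et al. (2021). For least squares at $\eta L=1$, the rate $T^{-1/4}$ of Evron et al. (2025) was improved to $T^{-1/2}$ by Attia et al. (2025) and to $T^{-3/4}$ by Dereziński and Dong (2026). We know of no earlier unbounded separation from the time-averaged rate when each sampled loss is convex and smooth.

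## 3. Problem Setup

Agent $k\in[m]$ holds $S_k=\{z_{1,k},\dots,z_{n,k}\}$. All examples are drawn independently from $\mathbb P$. Define

$$R(\theta)=\mathbb E_z\ell(\theta;z),\qquad R_{S_k}(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;z_{i,k}),\qquad R_S=\frac1m\sum_{k=1}^mR_{S_k},$$

and let $\theta^*$ minimize $R$ over $\mathbb R^d$. Norms are Euclidean or Frobenius unless marked otherwise. The symbols $\lesssim$, $\asymp$ and $C$ involve only universal constants.

**Assumption 3.1** (Losses). Each $\ell(\cdot;z)$ is nonnegative, convex and $L$-smooth.

### 3.1. Decentralized SGD

Starting from $\theta_k^{(0)}=0$, D-SGD draws independent uniform indices $I_k^t\in[n]$ and sets

$$\theta_k^{(t+1)}=\sum_{l=1}^mW_{kl}\theta_l^{(t)}-\eta\nabla\ell(\theta_k^{(t)};z_{I_k^t,k}).$$

Let $\Theta^{(t)}$ be the matrix with rows $\theta_k^{(t)}$, and let $\bar\theta^{(t)}$ be their mean. The output is $A(S)=\bar\theta^{(T)}$. We write $\mathbb E_A$ for expectation over the indices with $S$ fixed.

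**Assumption 3.2** (Mixing matrix). $W$ is symmetric and doubly stochastic, and $\rho:=1-\|W-\frac1m\mathbf 1\mathbf 1^\top\|_{\rm op}>0$.

Let $\lambda_m$ be the smallest eigenvalue of $W$, and put

$$\delta=1+\lambda_m-\eta L .$$

We call $\eta$ *stable* if $\delta>0$. Otherwise, for $\ell(\theta;z)=\frac L2\|\theta-z\|^2$, the iteration matrix has an eigenvalue at most $-1$. Ordinary SGD is the case $m=1$, where $\rho=1$ and $\delta=2-\eta L$.

### 3.2. Stability and Generalization

Let $S^{(ij)}$ be $S$ with $z_{i,j}$ replaced by an independent copy $\tilde z_{i,j}$.

**Lemma 3.3** (Lei and Ying, 2020; Zeng and Lei, 2025, Lemma 3.5). *Let $\epsilon_{\rm st}^2=\frac1{mn}\sum_{i,j}\mathbb E\|A(S)-A(S^{(ij)})\|^2$. Under Assumption 3.1, for every $\gamma>0$,*

$$\mathbb E[R(A(S))-R_S(A(S))]\le\frac L\gamma\mathbb E[R_S(A(S))]+\frac{L+\gamma}2\epsilon_{\rm st}^2 .$$

## 4. Upper Bounds for Convex and Smooth Problems

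Throughout this section, Assumptions 3.1 and 3.2 hold and $\delta>0$. Fix $S$ and any $\theta\in\mathbb R^d$, and write

$$E_t=R_S(\theta)+\frac{\|\theta\|^2}{\eta t},\qquad s_t=\Big(\sum_{k=1}^m\mathbb E_A\|\nabla\ell(\theta_k^{(t)};z_{I_k^t,k})\|^2\Big)^{1/2}.$$

### 4.1. Stability Analysis

Our first result compares the run with a copy of itself that is $r$ steps older.

**Theorem 4.1** (Time-shift stability). *For all integers $u\ge0$ and $r\ge1$,*

$$\sum_{t\ge u}(s_{t+r}-s_t)^2\le\frac{L}{\eta\delta}\,\mathbb E_A\|\Theta^{(u+r)}-\Theta^{(u)}\|^2 .$$

**Corollary 4.2** (Gradient bound at every time). *For every $t\ge0$,*

$$s_t^2\lesssim\delta^{-4}mL\big(1+\eta L\log^2(t+2)\big)E_{t+1}.$$

*Remark 4.3* (Novelty). Earlier analyses bound the gradient noise near time $T$ by the training error near time $T$. The resulting feedback multiplies the error at each of $\log T$ time scales and produces $T^{\Theta(\eta L)}$. Theorem 4.1 charges all later changes in the noise level to a displacement at one earlier time, which we may choose. The losses at different scales then add.

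Comparing a trajectory with its shift is classical for contraction semigroups (Brézis, 1973), and coupling SGD runs through common samples is standard (Dieuleveut et al., 2020). The new step is to extract time regularity of $s_t$ from co-coercivity.

### 4.2. Convergence Analysis

For $T\ge2$, define

$$\kappa_T=\Big(\frac{\eta L}m+\frac{\eta^2L^2}{\rho^2}\Big)\big(1+\eta L\log^2T\big)\log T .$$

**Theorem 4.4** (Optimization error). *For $T\ge2$,*

$$\mathbb E_A[R_S(\bar\theta^{(T)})]-R_S(\theta)\le\frac{\|\theta\|^2}{2\eta T}+C\delta^{-4}\kappa_T\Big(R_S(\theta)+\frac{\|\theta\|^2}{\eta T}\Big).$$

**Theorem 4.5** (Least squares). *If the losses are also quadratic and $R_S(\theta)=0$, then for $T\ge1$,*

$$\mathbb E_A[R_S(\bar\theta^{(T)})]\le\Big(1+\frac{\eta L}\rho\Big)\frac{4\|\theta\|^2}{\delta^2\eta T}.$$

*Remark 4.6* (Comparison). Table 1 lists the rates under interpolation. The case $m=\eta L=1$ covers two classical algorithms. For randomized Kaczmarz, Theorem 4.5 gives mean squared residual $O(1/T)$, with no dependence on dimension or conditioning. For random projections onto closed convex sets with a common point, the loss is half a squared distance. Then $s_t^2=2\mathbb E_A[R_S(\bar\theta^{(t)})]$, and Corollary 4.2 gives $O(\log^2T/T)$.

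**Table 1.** Last-iterate error under interpolation, with $L=\|\theta^*\|=1$. The network and step size are fixed as $T$ grows.

| Reference | Losses | Agents | Step size | Rate |
|---|---|---|---|---|
| Evron et al. (2025) | quadratic | 1 | $\eta=1$ | $O(T^{-1/4})$ |
| Attia et al. (2025) | convex, smooth | 1 | $\eta<2$ | $\tilde O(T^{-1+\eta/2})$ |
| Dereziński and Dong (2026) | quadratic | 1 | $\eta=1$ | $O(T^{-3/4})$ |
| Theorem 4.5 | quadratic | any | any stable | $O(1/T)$ |
| Theorem 4.4 | convex, smooth | any | any stable | $O(\log^3T/T)$ |
| Theorem 5.1 | convex, smooth | any | any stable | $\Omega(\log T/(T\log\log T))$ |

### 4.3. Excess Risk Analysis

**Theorem 4.7** (Excess risk). *Suppose also that $\eta L\le2\min_kW_{kk}$. Put $\zeta_T=\eta L\sqrt{T(T+n)}/(mn)$. For $T\ge2$,*

$$\mathbb E[R(\bar\theta^{(T)})]-R(\theta^*)\lesssim\frac{\|\theta^*\|^2}{\eta T}+\delta^{-4}\big(\kappa_T+\zeta_T+\zeta_T^2\big)\Big(R(\theta^*)+\frac{\|\theta^*\|^2}{\eta T}\Big).$$

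*Remark 4.8* (Illustration). Treat $L$, $\|\theta^*\|$, $R(\theta^*)$ and $\delta$ as constants. The tuning $T=mn$, $\eta\asymp1/\sqrt{mn}$ of Zeng and Lei (2025) gives excess risk at most of order

$$\frac1{\sqrt{mn}}\Big(1+\frac{\log(mn)}m\Big)+\frac{\log(mn)}{\rho^2mn}.\tag{4.1}$$

If $R(\theta^*)=0$, take an admissible $\eta\le\rho/L$ and $T\asymp mn/(\eta L)$. The excess risk is then $O(\log^3T/(mn))$.

## 5. Lower Bounds for Convex and Smooth Problems

**Theorem 5.1** (Lower bound). *There is a universal $T_0$ with the following property. Let Assumption 3.2 hold, and suppose*

$$T\ge T_0,\qquad m\le T^{1/50},\qquad n\ge T^{49/50},\qquad\rho\ge T^{-1/4},\qquad T^{-2/3}\le\eta L\le1+\lambda_m .$$

*For any $D,R^*>0$, there are two finite-dimensional problems satisfying Assumption 3.1, as follows.*

*a) In the first, $R(\theta^*)=0$, $\|\theta^*\|=D$, and*

$$\mathbb E[R(\bar\theta^{(T)})]\gtrsim\Big(1+\frac{\eta L}m\cdot\frac{\log T}{\log\log T}\Big)\frac{D^2}{\eta T}.$$

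*b) In the second, $\theta^*=0$, $R(\theta^*)=R^*$, and*

$$\mathbb E[R(\bar\theta^{(T)})]-R(\theta^*)\gtrsim\frac{\eta L}m\cdot\frac{\log T}{\log\log T}\,R^* .$$

*With probability at least $1/2$ over $S$, the same lower bounds hold for $\mathbb E_A[R_S(\bar\theta^{(T)})]-R_S(\theta^*)$.*

*Remark 5.2* (Comparison). Fix the network and a small step size, and let $T=mn\to\infty$. Theorem 4.8 of Zeng and Lei (2025) would give risk $O(1/n)$ in part a), whereas the risk is $\Omega(\log n/(n\log\log n))$. That theorem therefore fails as stated, and (1.1) fails even up to constants. The counterexample does not affect their stability or time-averaged convergence theorems.

*Remark 5.3* (Tightness). If $\eta L\le\min\{\rho^2/m,\log^{-2}T\}$, then $\kappa_T\asymp\eta L\log T/m$. In this range, Theorem 5.1 matches Theorem 4.4 up to $\log\log T$. The term $\log(mn)/m$ in (4.1) is necessary up to the same factor. With that tuning, about $\log n$ agents are needed for the last iterate to reach the rate $1/\sqrt{mn}$.

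For $m=1$, no constant step size attains $O(LD^2/T)$, even if it is chosen as a function of $T$. Part a) covers $T^{-2/3}\le\eta L\le2$, and one-dimensional quadratics rule out the remaining values. Thus the tuned rate $\log T/T$ of Attia et al. (2025) is optimal among constant step sizes, up to $\log\log T$.

*Remark 5.4* (Novelty). Nonsmooth lower bounds change the subgradient direction at every step. Co-coercivity prevents smooth losses from using this mechanism directly. In our construction, each example displaces its own coordinate, and the objective returns that coordinate to zero along a loop in auxiliary directions. The signed areas of the loops add an antisymmetric term to the convexity inequalities. This term lets other coordinates rotate with almost no damping. The rotations serve as clocks at $\log T/\log\log T$ time scales, and the risk rises once per scale.

## 6. Conclusions

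For convex smooth losses, the last iterate of constant-step D-SGD attains the time-averaged rates up to a polylogarithmic factor. An almost logarithmic factor is unavoidable in general, while none is needed for least squares under interpolation.

We have not determined the exact logarithmic factor. At constant $\eta L$, it lies between $\log T/\log\log T$ and $\log^3T$. Our lower bound is asymptotic and uses a dimension that grows with $T$. Nonsymmetric mixing and fixed dimension are not settled here.

# A. Proofs of the Upper Bounds

We use two standard facts about a convex $\beta$-smooth function $f$. First,

$$\langle\nabla f(x),x-u\rangle\ge f(x)-f(u)+\tfrac1{2\beta}\|\nabla f(x)-\nabla f(u)\|^2 .$$

Adding the same inequality with $x$ and $u$ exchanged gives co-coercivity. Second, if $f\ge0$, then $\|\nabla f\|^2\le2\beta f$ (self-bounding). In Sections A.1 and A.2, $\mathbb E$ means $\mathbb E_A$.

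## A.1. Proofs on Stability Analysis

For $I\in[n]^m$, let $g(\Theta;I)$ have rows $\nabla\ell(\theta_k;z_{I_k,k})$. Define

$$f(\Theta;I)=\sum_k\ell(\theta_k;z_{I_k,k})+\frac1{2\eta}\langle\Theta,(\mathrm{Id}-W)\Theta\rangle,\qquad F=\mathbb E_If(\cdot;I),\qquad F_t=\mathbb EF(\Theta^{(t)}).$$

One step of D-SGD is the map $\Phi_I(\Theta)=W\Theta-\eta g(\Theta;I)=\Theta-\eta\nabla f(\Theta;I)$. The function $f$ is nonnegative, convex and $\beta$-smooth, where $\eta\beta=2-\delta$. Self-bounding gives $s_t^2\le2LF_t$.

Put $\omega=(1+\lambda_m)/2\in(0,1]$. Since $\|W-\omega\mathrm{Id}\|_{\rm op}\le1-\omega$, any matrices $\Delta,V$ satisfy

$$\|W\Delta-\eta V\|\le(1-\omega)\|\Delta\|+\omega\|\Delta-\eta V/\omega\|.$$

Squaring and using convexity gives

$$\|W\Delta-\eta V\|^2\le\|\Delta\|^2-2\eta\langle V,\Delta\rangle+\frac{\eta^2}\omega\|V\|^2.\tag{A.1}$$

**Lemma A.1.** *For all $\Theta,U$ and $I$,*

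$$\|\Phi_I(\Theta)-\Phi_I(U)\|^2\le\|\Theta-U\|^2-\frac{\eta\delta}L\|g(\Theta;I)-g(U;I)\|^2,\tag{A.2}$$

$$\|\Phi_I(\Theta)-U\|^2\le\|\Theta-U\|^2-\eta\delta f(\Theta;I)+\frac{4\eta}\delta f(U;I).\tag{A.3}$$

*Proof.* Inequality (A.2) follows from (A.1), co-coercivity of each loss, and $2\eta/L-\eta^2/\omega=\eta\delta/(L\omega)$.

For (A.3), omit $I$ and set $x=\|\nabla f(\Theta)\|/\sqrt{2\beta}$ and $y=\|\nabla f(U)\|/\sqrt{2\beta}$. Expanding the square gives

$$
\begin{aligned}
\frac{\|\Phi(\Theta)-U\|^2-\|\Theta-U\|^2}{2\eta}
&\le f(U)-f(\Theta)-(x-y)^2+(2-\delta)x^2\\
&\le f(U)-f(\Theta)+\Big(1-\frac\delta2\Big)x^2+\Big(\frac2\delta-1\Big)y^2 .
\end{aligned}
$$

Now use $x^2\le f(\Theta)$, $y^2\le f(U)$ and $\delta<2$. ∎

Summing (A.3) with $U=\mathbf 1\theta^\top$ gives, for every $N\ge1$,

$$\sum_{t<N}F_t\le\frac{m\|\theta\|^2}{\eta\delta}+\frac{4mNR_S(\theta)}{\delta^2}\le\frac{4mNE_N}{\delta^2}.\tag{A.4}$$

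*Proof of Theorem 4.1.* Set $X_0=\Theta^{(u+r)}$ and $Y_0=\Theta^{(u)}$. Draw fresh independent index vectors $J_0,J_1,\dots$, and let $X_{j+1}=\Phi_{J_j}(X_j)$ and $Y_{j+1}=\Phi_{J_j}(Y_j)$.

The pair $(X_j,J_j)$ has the law of $(\Theta^{(u+r+j)},I^{u+r+j})$. The pair $(Y_j,J_j)$ has the law of $(\Theta^{(u+j)},I^{u+j})$. The triangle inequality in $L^2$ therefore gives

$$(s_{u+r+j}-s_{u+j})^2\le\mathbb E\|g(X_j;J_j)-g(Y_j;J_j)\|^2 .$$

Sum over $j$ and telescope (A.2). ∎

*Proof of Corollary 4.2.* We bound $s_T$. For $T\le2$, use $s_T^2\le2LF_T$ and (A.4). Otherwise, let $N=2^J$ be the largest power of two with $2N\le T+1$. By (A.4),

$$\bar F:=\frac1N\sum_{t\le T}F_t\lesssim m\delta^{-2}E_{T+1}.$$

**Part 1: displacement from a typical earlier time.** Put $v_t=\mathbb E\|\Theta^{(t+1)}-\Theta^{(t)}\|^2$. Expanding squares and using convexity of $F$ gives

$$\mathbb E\|\Theta^{(u+r)}-\Theta^{(u)}\|^2\le\sum_{j=0}^{r-1}\big(2\eta(F_u-F_{u+j})+v_{u+j}\big).\tag{A.5}$$

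Smoothness gives $F_{t+1}\le F_t-\eta\mathbb E\|\nabla F(\Theta^{(t)})\|^2+\beta v_t/2$. Given $\Theta^{(t)}$, only $g$ is random, so $v_t\le\eta^2\mathbb E\|\nabla F(\Theta^{(t)})\|^2+\eta^2s_t^2$. Together these imply

$$v_t\le\frac{2\eta}\delta\big(F_t-F_{t+1}+2\eta LF_t\big).$$

Define weights $w(u)=4N^{-2}\max\{0,\min(u,N-u)\}$ on the integers. They sum to one, are at most $2/N$, and are $4/N^2$-Lipschitz. For $0\le j<r\le N/2$, shifting the summation index gives

$$\sum_uw(u)(F_u-F_{u+j})\le\frac{4j}N\bar F,\qquad\sum_uw(u)v_{u+j}\le\frac{8\eta}\delta\Big(\frac1N+\eta L\Big)\bar F .$$

Average Theorem 4.1 over $u$ with these weights and use (A.5). We obtain

$$\sum_{t\ge N}(s_{t+r}-s_t)^2\lesssim\frac{Lr}{\delta^2}\Big(\frac rN+\eta L\Big)\bar F,\qquad1\le r\le N/2.\tag{A.6}$$

**Part 2: dyadic averaging.** Let $\mu_j$ be the mean of the last $2^j$ terms of $s_0,\dots,s_T$. For $j<J$ and $r=2^j$, we have $T-2r+1\ge N$. Cauchy–Schwarz and (A.6) give

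$$\mu_j-\mu_{j+1}=\frac1{2r}\sum_{t=T-2r+1}^{T-r}(s_{t+r}-s_t)\lesssim\frac{\sqrt{L\bar F}}\delta\Big(\sqrt{2^j/N}+\sqrt{\eta L}\Big).$$

Also $\mu_J\le\sqrt{2L\bar F}$. Summing over $j$ yields $s_T=\mu_0\lesssim\delta^{-1}\sqrt{L\bar F}\,(1+J\sqrt{\eta L})$. ∎

## A.2. Proofs on Convergence Analysis

*Proof of Theorem 4.4.* Let $P=\delta^{-4}mL(1+\eta L\log^2T)$ and $Q_t=\mathbb E\sum_k\|\theta_k^{(t)}-\bar\theta^{(t)}\|^2$. Unrolling the recursion gives

$$\sqrt{Q_t}\le\eta\sum_{j<t}(1-\rho)^{t-1-j}s_j.$$

For $t\ge1$, Chebyshev's sum inequality gives $\sum_{j<t}(1-\rho)^{t-1-j}(j+1)^{-1/2}\le2/(\rho\sqrt t)$. Hence Corollary 4.2 implies

$$s_t^2\lesssim PE_{t+1},\qquad Q_t\lesssim\eta^2\rho^{-2}PE_{t+1},\qquad 0\le t<T.\tag{A.7}$$

Let $u$ be a vector determined by the first $t$ steps. Convexity and smoothness give

$$R_{S_k}(\bar\theta^{(t+1)})-R_{S_k}(u)\le\langle\nabla R_{S_k}(\theta_k^{(t)}),\bar\theta^{(t+1)}-u\rangle+\frac L2\|\bar\theta^{(t+1)}-\theta_k^{(t)}\|^2 .$$

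Average this over $k$. Let $\bar g_t$ be the mean sampled gradient, so that $\bar\theta^{(t+1)}=\bar\theta^{(t)}-\eta\bar g_t$. Replacing $\frac1m\sum_k\nabla R_{S_k}(\theta_k^{(t)})$ by $\bar g_t$ costs, in expectation, $\eta$ times the conditional variance of $\bar g_t$. The agents sample independently, so this cost is at most $\eta s_t^2/m^2$. Thus

$$\mathbb E[R_S(\bar\theta^{(t+1)})-R_S(u)]\le\frac{\mathbb E\|\bar\theta^{(t)}-u\|^2-\mathbb E\|\bar\theta^{(t+1)}-u\|^2}{2\eta}+e_t,\tag{A.8}$$

where $e_t=\eta s_t^2/m^2+\frac L{2m}(\eta^2s_t^2+Q_t)$.

Put $b_t=\mathbb ER_S(\bar\theta^{(t)})$. Following Shamir and Zhang (2013), we use the identity

$$b_T=\frac1T\sum_{t=1}^Tb_t+\sum_{r=1}^{T-1}\frac1{r(r+1)}\sum_{t=T-r+1}^T(b_t-b_{T-r}).$$

Apply (A.8) with $u=\theta$ to the first sum, and with $u=\bar\theta^{(T-r)}$ to each inner sum. This gives

$$b_T-R_S(\theta)\le\frac{\|\theta\|^2}{2\eta T}+\sum_{t=0}^{T-1}\frac{e_t}{T-t}.$$

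The claim follows from (A.7) and $\sum_{t<T}E_{t+1}/(T-t)\lesssim E_T\log T$. ∎

*Proof of Theorem 4.5.* For $0\le j<t$, let $\Theta^{(t,-j)}$ be the result of the first $t$ steps with step $j$ skipped. It has the law of $\Theta^{(t-1)}$. Set

$$U_t=\sum_{j<t}\big(\Theta^{(t)}-\Theta^{(t,-j)}\big),\qquad V_t=\nabla f(\Theta^{(t)};I^t).$$

The index $I^t$ is independent of $(\Theta^{(t)},U_t)$. Convexity of $F$ therefore gives

$$t(F_t-F_{t-1})\le\mathbb E\langle V_t,U_t\rangle.\tag{A.9}$$

Let $H_t$ be the constant Hessian of $f(\cdot;I^t)$. The update is affine, so $U_{t+1}=U_t-\eta(H_tU_t+V_t)$. Young's inequality and $0\preceq H_t\preceq\beta\,\mathrm{Id}$ give

$$\|H_tU_t+V_t\|^2\le\frac2{\eta\beta}\|H_tU_t\|^2+\frac2\delta\|V_t\|^2\le\frac2\eta\langle U_t,H_tU_t\rangle+\frac2\delta\|V_t\|^2 .$$

Consequently,

$$2\eta\langle V_t,U_t\rangle\le\|U_t\|^2-\|U_{t+1}\|^2+\frac{2\eta^2}\delta\|V_t\|^2.$$

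Sum over $0\le t\le T$, using $U_0=0$, (A.9) and $\mathbb E\|V_t\|^2\le2\beta F_t$. With (A.4), we get

$$TF_T\le\Big(1+\frac{2\eta\beta}\delta\Big)\sum_{t\le T}F_t\le\frac{4m\|\theta\|^2}{\eta\delta^2}.$$

Finally, put $\nu=\eta L/\rho$. Smoothness, self-bounding and Young's inequality give

$$R_{S_k}(\bar\theta)\le(1+\nu)\Big(R_{S_k}(\theta_k)+\frac\rho{2\eta}\|\theta_k-\bar\theta\|^2\Big).$$

Since $\rho\sum_k\|\theta_k-\bar\theta\|^2\le\langle\Theta,(\mathrm{Id}-W)\Theta\rangle$, summing over $k$ gives $mR_S(\bar\theta)\le(1+\nu)F(\Theta)$. ∎

## A.3. Proofs on Excess Risk Analysis

*Proof of Theorem 4.7.* Run D-SGD on $S$ and $S^{(ij)}$ with the same indices. Denote the second run by $\theta_k^{(t,ij)}$. As observed by Le Bars et al. (2024), a gradient step of size $\eta/W_{kk}\le2/L$ is nonexpansive. Therefore $\sum_k\|\theta_k^{(t)}-\theta_k^{(t,ij)}\|$ can increase only when $I_j^t=i$. The increase is then at most $\eta Y_t$, where

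$$Y_t=\|\nabla\ell(\theta_j^{(t)};z_{i,j})\|+\|\nabla\ell(\theta_j^{(t,ij)};\tilde z_{i,j})\|.$$

Thus $\|A(S)-A(S^{(ij)})\|\le\frac\eta m\sum_{t<T}\mathbb I\{I_j^t=i\}Y_t$. Split each indicator into $1/n$ and a martingale difference to obtain

$$\mathbb E\|A(S)-A(S^{(ij)})\|^2\le\frac{2\eta^2(n+T)}{m^2n^2}\sum_{t<T}\mathbb EY_t^2 .$$

By symmetry between $z_{i,j}$ and $\tilde z_{i,j}$, the average of $\mathbb EY_t^2$ over $i,j$ is at most $4\mathbb E[s_t^2]/m$.

Put $E^*=R(\theta^*)+\|\theta^*\|^2/(\eta T)$. Then (A.4) gives $L\epsilon_{\rm st}^2\lesssim\delta^{-2}\zeta_T^2E^*$, and Theorem 4.4 gives $\mathbb ER_S(A(S))\lesssim\delta^{-4}(1+\kappa_T)E^*$. Optimizing $\gamma$ in Lemma 3.3 bounds the generalization gap by

$$C\delta^{-4}\big(\zeta_T\sqrt{1+\kappa_T}+\zeta_T^2\big)E^*.$$

Use $\zeta_T\sqrt{1+\kappa_T}\le\zeta_T+\zeta_T^2+\kappa_T$ and add Theorem 4.4 with $\theta=\theta^*$. ∎

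# B. Proofs of the Lower Bounds

Section B.1 builds a deterministic curve along which the objective value rises. The curve satisfies the convexity inequalities up to an antisymmetric kernel. Section B.2 produces this kernel from sampling noise. Section B.3 defines the losses and shows that D-SGD follows the curve.

## B.1. A Rising Profile

A *profile* consists of Lipschitz maps $c,p,q$ from $[0,1]$ to a real Hilbert space $\mathcal H$, and a Lipschitz function $a\ge0$ with $a(0)=0$. We require $c$ to be piecewise $C^1$ and

$$K(u,u'):=\langle p(u),q(u')\rangle$$

to satisfy $K(u,u')=-K(u',u)$. Wherever $\dot c(u)$ exists, the *slack* is

$$\mathcal D(u,u')=a(u')-a(u)+\langle\dot c(u),c(u')-c(u)\rangle-K(u,u').$$

Taking a direct sum of profiles adds $a$, $K$ and $\mathcal D$. To *weight* a profile by $b>0$, multiply $c,p,q$ by $\sqrt b$ and $a$ by $b$. This multiplies $K$ and $\mathcal D$ by $b$.

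**Lemma B.1.** *For each integer $J\ge1$, there is a profile with $\mathcal D\ge0$, $a(1)\ge J/2$ and $\|p\|,\|q\|\le C$. Its Lipschitz constants are at most $C(60J)^{2J+2}$.*

*Proof.* Put $\sigma_i=(60J)^{-2i}$ and $u_i=1-\sigma_{i+1}/2$.

**Part 1: one scale.** Regard $L^2([0,1];\mathbb C)$ as a real Hilbert space. Let $B$ be multiplication by $\sqrt{-1}\,\nu$, where $\nu\in[0,1]$ is the variable. Then $B$ is skew-adjoint and $\|B\|_{\rm op}\le1$. The unit vectors $\psi(x)=e^{xB}1$ satisfy

$$\langle\psi(x),\psi(x')\rangle=\operatorname{sinc}(x-x'),\qquad\operatorname{sinc}x=\frac{\sin x}x .$$

Fix $i\in[J]$ and write $\sigma=\sigma_i$, $\sigma'=\sigma_{i+1}$. On two copies of this space, define

$$\mathsf B=\frac B\sigma\oplus\frac B{\sigma'},\qquad v=(\psi(1),\psi(1)),\qquad b=\frac1{20\sqrt{\sigma'}}.$$

Let $c=(c^1,c^2)$ solve

$$\dot c=\mathsf Bc-b\,\mathbb I\{u\ge u_i\}\,v,\qquad c(u_i)=\big(\sqrt\sigma\,\psi(0),\sqrt{\sigma'}\,\psi(0)\big).$$

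Set $d(u)=\langle v,c(u)-c(u_i)\rangle$. For $u\le u_i$,

$$d(u)=\sum_{\varsigma\in\{\sigma,\sigma'\}}\sqrt\varsigma\,\Big(\operatorname{sinc}\Big(1-\frac{u-u_i}\varsigma\Big)-\operatorname{sinc}1\Big).\tag{B.1}$$

We have $\operatorname{sinc}x\le\operatorname{sinc}1$ for $x\ge1$, and $\operatorname{sinc}x\le1/2<\operatorname{sinc}1-1/3$ for $x\ge2$. Hence $d(u)\le0$ for $u\le u_i$, and $d(u)\le-\sqrt\sigma/3$ for $u\le u_i-\sigma$.

For $u\in[u_i,1]$, the arguments of sinc in (B.1) lie in $[1/2,1]$, where $\operatorname{sinc}'\le-1/10$. The right-hand side of (B.1) is therefore at least $(u-u_i)/(10\sqrt{\sigma'})=2b(u-u_i)$. The forcing term changes $d(u)$ by at most $b\|v\|^2(u-u_i)=2b(u-u_i)$. So $d\ge0$ on $[u_i,1]$.

Define

$$a=b\max\{d,0\},\qquad q=\big(c^1/\sqrt\sigma,\;c^2/\sqrt{\sigma'}\big),\qquad p=(B\oplus B)q .$$

Then $K(u,u')=\langle\mathsf Bc(u),c(u')\rangle$ is antisymmetric. Also $\|p\|,\|q\|\le3$, and all Lipschitz constants are $O(1/\sigma')$. The slack is

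$$\mathcal D_i(u,u')=\begin{cases}b\max\{d(u'),0\},&u<u_i,\\ b\max\{-d(u'),0\},&u\ge u_i.\end{cases}$$

Thus $\mathcal D_i\ge0$. Moreover, $\mathcal D_i(u,u')\ge b\sqrt\sigma/3=J$ whenever $u\ge u_i$ and $u'\le u_i-\sigma_i$. For $i\ge2$, the last condition holds if $u'\le u_{i-2}$.

**Part 2: combining the scales.** Let $\Lambda$ interpolate the values $\Lambda(u_i)=i$, $0\le i\le J$, linearly, and let it be constant outside $[u_0,u_J]$. Give each profile from Part 1 weight $1/J$ and take their direct sum. Every integer $i\in[\Lambda(u')+2,\Lambda(u)]$ contributes at least one to the slack. The total slack is therefore at least

$$\max\{\Lambda(u)-\Lambda(u')-3,\,0\}.\tag{B.2}$$

Fix an even Lipschitz probability density $\varphi_1$ supported in $[-1,1]$. Fix an odd, compactly supported Lipschitz function $\varphi_2$ with $\varphi_2(x)=x$ on $[-7,7]$ and $0\le\varphi_2(x)\le x$ for $x\ge0$. Their convolution $\varphi$ is odd, equals $x$ on $[-6,6]$, and satisfies $0\le\varphi(x)\le x$ for $x\ge0$.

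Add, with weight $1/2$, the profile in $L^2(\mathbb R)$ given by

$$c=0,\qquad a=\Lambda,\qquad p(u)=\varphi_1(\cdot-\Lambda(u)),\qquad q(u)=\varphi_2(\Lambda(u)-\cdot).$$

Write $x=\Lambda(u')-\Lambda(u)$. The kernel of this profile is $\varphi(x)$, so it adds $(x-\varphi(x))/2$ to the slack. This is nonnegative for $x\ge-6$. For $x<-6$, it is at least $-|x|/2$, while (B.2) equals $|x|-3\ge|x|/2$.

The total slack is therefore nonnegative, and $a(1)\ge J/2$. The weights sum to $3/2$, which gives the stated bounds on norms and Lipschitz constants. ∎

## B.2. Producing the Kernel from Sampling Noise

Set

$$\tau=\lceil T^{3/4}\rceil,\qquad\varepsilon=T^{-1/16},\qquad M=T^{1/100},\qquad N=(mn)^2 .$$

Choose $J\asymp\log T/\log\log T$ so that the Lipschitz constants in Lemma B.1 are at most $M$. Weight that profile by a small universal constant, specified below. We still have $a(1)\gtrsim J$. For $0\le t,t'\le T$, put

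$$c_t=\sqrt{T/m}\,\big(c(t/T)-c(0)\big),\quad a_t=a(t/T),\quad p_t=p(t/T),\quad q_t=q(t/T),\quad K_{t,t'}=\langle p_t,q_{t'}\rangle .$$

Averaging $\mathcal D(u,t'/T)\ge0$ over $u\in[t/T,(t+1)/T]$ gives, for $t<T$,

$$\langle c_t-c_{t+1},c_{t'}-c_t\rangle\le\frac{a_{t'}-a_t-K_{t,t'}}m+O(M^2/T).\tag{B.3}$$

Also $\|c_t-c_{t+1}\|\le M/\sqrt T$. From now on, replace $\mathcal H$ by the finite-dimensional span of the vectors $c_t,p_t,q_t$.

**Loops.** Fix a smooth function $\alpha$, compactly supported in $(0,1)$, with $\int_0^1(\alpha')^2=1/2$. Let $e_0$ be a unit vector orthogonal to $\mathcal H$. Define

$$\gamma_t(s)=(1-s)^2e_0+\alpha(s)p_t-\alpha'(s)q_t,\qquad s\in[0,1].$$

Then $\gamma_t(0)=e_0$ and $\gamma_t(1)=\gamma_t'(1)=0$. Both $|\alpha'(s)|$ and $|\alpha''(s)|$ are $O(1-s)$. We may therefore choose the weight of the profile so small that $|K|\le1/2$ and

$$\mu_{t,t'}(s,s'):=-\langle\gamma_t''(s),\gamma_{t'}'(s')\rangle\ge4(1-s')-(1-s')\ge0.\tag{B.4}$$

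The boundary values of $\gamma_t$ give

$$-\langle\gamma_t'(s),\gamma_{t'}(s')\rangle=\int_s^1\!\int_{s'}^1\mu_{t,t'}.\tag{B.5}$$

Integrating along $s=s'$ and then integrating by parts yields

$$\iint\mu_{t,t'}(s,s')\min(s,s')\,ds\,ds'=-\int_0^1\langle\gamma_t',\gamma_{t'}\rangle=\frac12+\frac{K_{t,t'}-K_{t',t}}2=\frac12+K_{t,t'}.\tag{B.6}$$

**Windows.** Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. A *window* is an array $h=(h_{j,k})$, indexed by $0\le j<\tau$ and $k\in[m]$, with entries in $\{\pm e_1,\dots,\pm e_N\}$. Let $\bar h_j=\frac1m\sum_kh_{j,k}$, and let $n_i(h)$ count the entries equal to $\pm e_i$. We measure repetitions by

$$\chi(h)=\frac1{m^2\tau}\sum_in_i(h)\big(n_i(h)-1\big)\le\tau .$$

In the space $\mathcal X=\mathcal H\oplus\big((\mathbb Re_0\oplus\mathcal H)\otimes\mathbb R^N\big)$, define

$$X_t(h)=\Big(c_t,\ \sum_{j<\tau}\gamma_t\big(\tfrac j\tau\big)\otimes\bar h_j\Big),$$

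$$G_t(h)=\Big(c_t-c_{t+1},\ \sum_{j<\tau}\Big[\gamma_t\big(\tfrac j\tau\big)-\gamma_{t+1}\big(\tfrac{j+1}\tau\big)\Big]\otimes\bar h_j\Big).$$

These will be the intended iterate and gradient when $h$ lists the most recent samples. Superscripts $1$ and $2$ denote the two components in $\mathcal X$.

**Lemma B.2.** *Let $t<T$ and $t'\le T$. Let $h,h'$ be windows, and write $\chi=\chi(h)$, $\chi'=\chi(h')$. Then*

$$\|X_{t'}^2(h)\|^2\lesssim\tau(1+\chi),\qquad\|G_t(h)\|^2\lesssim\frac{1+\chi}\tau,\qquad\langle G_t^2(h),X_t^2(h)\rangle=\frac1{2m}+O(\varepsilon+\chi).\tag{B.7}$$

*Moreover, for a universal constant $C_0$,*

$$\frac{a_t}m+\langle G_t(h),X_{t'}(h')-X_t(h)\rangle\le\frac{a_{t'}}m+C_0(\varepsilon+\chi+\chi'),\tag{B.8}$$

$$\frac{a_t}m-\langle G_t(h),X_t(h)\rangle\le C_0(\varepsilon+\chi).\tag{B.9}$$

*Proof.* Since $1/\tau+M\tau/T\lesssim\varepsilon$, Taylor's formula gives

$$\gamma_t\big(\tfrac j\tau\big)-\gamma_{t+1}\big(\tfrac{j+1}\tau\big)=\frac1\tau\Big(-\gamma_t'\big(\tfrac j\tau\big)+O(\varepsilon)\Big).$$

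We also have

$$\sum_{j,j'}|\langle\bar h_j,\bar h'_{j'}\rangle|\le\frac1{m^2}\sum_in_i(h)n_i(h')\le\tau(1+\chi+\chi').$$

Together with $M^2/T\lesssim1/\tau$, these prove the two norm bounds.

Let $Z(s)=\sum_{j\le s\tau}\sum_kh_{j,k}$, and define $Z'$ from $h'$ in the same way. By (B.5) and the last two displays,

$$\langle G_t^2(h),X_{t'}^2(h')\rangle=\frac1{m^2\tau}\iint\mu_{t,t'}(s,s')\langle Z(s),Z'(s')\rangle\,ds\,ds'+O(\varepsilon+\chi+\chi').$$

The vectors $Z$ and $Z'$ have integer coordinates. Nonnegative integers satisfy $xy\le\min(x,y)+x(x-1)+y(y-1)$. Applying this to the absolute values of the coordinates gives

$$\langle Z(s),Z'(s')\rangle\le m\big(\tau\min(s,s')+1\big)+m^2\tau(\chi+\chi').$$

Now (B.4) and (B.6) imply

$$\langle G_t^2(h),X_{t'}^2(h')\rangle\le\frac{1/2+K_{t,t'}}m+O(\varepsilon+\chi+\chi').\tag{B.10}$$

When $h'=h$, separating equal array positions from distinct ones gives

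$$\langle Z(s),Z(s')\rangle=m\tau\min(s,s')+O(m+m^2\tau\chi).$$

Since $K_{t,t}=0$, this proves the last part of (B.7).

Add (B.3) and (B.10), and subtract the last part of (B.7). The kernel cancels, and we obtain (B.8). For (B.9), use (B.3) with $t'=0$, together with (B.7), $c_0=0$, $a_0=0$ and $|K_{t,0}|\le1/2$. ∎

## B.3. Proof of Theorem 5.1

We first construct a problem with step size $1$ and smoothness at most $\eta L/2$. We rescale it at the end.

**Part 1: the losses.** For $t<T$ and each window $h$, define

$$\phi_{t,h}(x)=\frac{a_t}m+\langle G_t(h),x-X_t(h)\rangle-(C_0+1)\big(\varepsilon+\chi(h)\big).$$

Let $\Psi_0=\max\{0,\max_{t,h}\phi_{t,h}\}$. This function is convex and, by (B.7), $O(1)$-Lipschitz. By (B.9), $\Psi_0(0)=0$.

Let $L_0$ be a small universal multiple of $\eta L$, and take the Moreau envelope

$$\Psi(x)=\min_{x'}\Big\{\Psi_0(x')+\frac{L_0}2\|x-x'\|^2\Big\}.$$

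It is convex, $L_0$-smooth and $O(1)$-Lipschitz. It satisfies $0\le\Psi\le\Psi_0$ and

$$\Psi\ge\tilde\phi_{t,h}:=\phi_{t,h}-\frac{\|G_t(h)\|^2}{2L_0}.$$

By (B.7), every $w\in\mathcal X$ satisfies $|\langle G_t(h),w\rangle|\le\varepsilon+\chi(h)+C\|w\|^2/(\varepsilon\tau)$. Apply this and (B.8) to every affine piece of $\Psi_0$, and use $a_t\ge0$ for the zero piece. This gives

$$\Psi(X_t(h)+w)\le\frac{a_t}m+C\Big(\chi(h)+\frac{\|w\|^2}{\varepsilon\tau}\Big).$$

Since $1/(\tau L_0)\lesssim T^{-1/12}\le\varepsilon$, it follows that

$$0\le(\Psi-\tilde\phi_{t,h})(X_t(h)+w)\lesssim\varepsilon+\chi(h)+\frac{\|w\|^2}{\varepsilon\tau}.\tag{B.11}$$

Let $z$ be uniform on $\{\pm e_1,\dots,\pm e_N\}$, and identify $z$ with $(0,e_0\otimes z)\in\mathcal X$. For $\theta=(x,y)\in\mathcal X\times\mathbb R$, define

$$\ell(\theta;z)=H\Big(\Psi(x)-\langle z,x\rangle+\upsilon y+\frac3{L_0}\Big),\qquad H(r)=\max_{0\le s\le1}\Big(sr-\frac{s^2}{2L_0}\Big).$$

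Take $\upsilon=(L_0T)^{-1/2}$ for part a), and $\upsilon=0$ for part b). The function $H$ is nonnegative, nondecreasing, convex, $1$-Lipschitz and $L_0$-smooth. So $\ell$ is nonnegative, convex and $O(L_0)$-smooth. We choose $L_0$ so that its smoothness constant is at most $\eta L/2\le\omega$. We will also use

$$0\le H(r)-r+\frac1{2L_0}\le\max\{1/L_0-r,\,0\}.\tag{B.12}$$

In part a), every loss vanishes at $\theta^*=(0,-3/(L_0\upsilon))$, and $\|\theta^*\|^2=9T/L_0$. In part b), $\nabla\ell(0;z)=(-z,0)$ has mean zero. There $\theta^*=0$ is a minimizer, and every loss equals $5/(2L_0)$ at $\theta^*$.

**Part 2: an ideal run.** With probability at least $1/2$, the $mn$ examples occupy distinct coordinates. Fix such an $S$. Let $\xi_{t,k}$ be the example drawn by agent $k$ at time $t$. Extend this sequence to negative times by independent draws, which are used only in the analysis.

Put $h^t=(\xi_{t-1-j,k})_{j,k}$, $X_t=X_t(h^t)$ and $G_t=G_t(h^t)$. Then $\mathbb E_A\chi(h^t)\le\tau/n$, and by construction

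$$X_{t+1}=X_t-G_t+\frac1m\sum_k\xi_{t,k}.$$

Define ideal local iterates by $\tilde\theta_k^{(0)}=(X_0,0)$ and

$$\tilde\theta_k^{(t+1)}=\sum_lW_{kl}\tilde\theta_l^{(t)}-\tilde g_{t,k},\qquad\tilde g_{t,k}=(G_t-\xi_{t,k},\,\upsilon).$$

Then $\tilde\theta_k^{(t)}=(X_t+w_{t,k},-\upsilon t)$, where $\sum_kw_{t,k}=0$ and $\frac1m\sum_k\|w_{t,k}\|^2\le\rho^{-2}$.

The affine function

$$(x,y)\mapsto\tilde\phi_{t,h^t}(x)-\langle\xi_{t,k},x\rangle+\upsilon y+\frac5{2L_0}$$

has gradient $\tilde g_{t,k}$ and lies below $\ell(\cdot;\xi_{t,k})$. Let $e_{t,k}\ge0$ be the gap between the two at $\tilde\theta_k^{(t)}$. From (B.11), (B.12), $\Psi\ge0$ and $\upsilon^2t\le1/L_0$, we get

$$e_{t,k}\lesssim\varepsilon+\chi(h^t)+\frac{\|w_{t,k}\|^2}{\varepsilon\tau}+|\langle\xi_{t,k},X_t+w_{t,k}\rangle| .$$

Given the past, $\xi_{t,k}$ is uniform on $n$ orthonormal vectors in the second component of $\mathcal X$. Bessel's inequality, (B.7) and the assumptions on $n$ and $\rho$ therefore give

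$$\frac1m\sum_k\mathbb E_Ae_{t,k}\lesssim\varepsilon+\frac\tau n+\frac1{\rho^2\varepsilon\tau}+\sqrt{\frac{\tau+\rho^{-2}}n}\lesssim\varepsilon.\tag{B.13}$$

**Part 3: D-SGD follows the ideal run.** Let $\Delta_t=\Theta^{(t)}-\tilde\Theta^{(t)}$, and let $V_t$ have rows $V_{t,k}=\nabla\ell(\theta_k^{(t)};\xi_{t,k})-\tilde g_{t,k}$. The loss minus its affine minorant is nonnegative, convex and $\omega$-smooth. Convexity and self-bounding give

$$\langle V_{t,k},\Delta_{t,k}\rangle\ge\frac{\|V_{t,k}\|^2}{2\omega}-e_{t,k}.$$

By (A.1) with step size $1$, we have $\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2\sum_ke_{t,k}$. Also $\mathbb E_A\|\Delta_0\|^2\lesssim m\tau$. Writing $\bar\theta^{(T)}=(\bar x,\bar y)$, we conclude from (B.13) that

$$\mathbb E_A\|\bar x-X_T\|^2\lesssim\tau+\varepsilon T\lesssim T^{15/16}.\tag{B.14}$$

**Part 4: the final risk.** Choose a window $h$ with $\chi(h)=0$. Averaging the minorants $\tilde\phi_{T-1,h}$ and $\tilde\phi_{T-1,-h}$ removes their dependence on the second component. With (B.7), this gives, for every $x$,

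$$\Psi(x)\ge\frac{a(1)-1}m-\frac M{\sqrt T}\|x^1-c_T\|-C\varepsilon .$$

Use (B.14), $MT^{-1/32}\le T^{-1/50}\le1/m$ and $a(1)\gtrsim J$. For $T\ge T_0$, we obtain

$$\mathbb E_A\Psi(\bar x)\ge\frac{a(1)-C}m\gtrsim\frac Jm .$$

Since $0\le\partial_y\ell\le\upsilon$, we have $\upsilon\bar y\ge-\upsilon^2T$. Then (B.12) gives

$$R(\bar\theta^{(T)})-R(\theta^*)\ge\begin{cases}\Psi(\bar x)+3/(2L_0)&\text{in part a)},\\ \Psi(\bar x)&\text{in part b)}.\end{cases}$$

The excess population risk is nonnegative for every $S$. Averaging over $S$ therefore costs at most a factor of two.

The same inequalities hold for $R_S$ with the extra term $-\langle\bar z,\bar x\rangle$, where $\bar z$ is the mean example. We have $\|\bar z\|\le n^{-1/2}$ and $\mathbb E_A\|\bar x^2\|\lesssim T^{15/32}$. The extra term is thus $O(T^{-1/50})=O(1/m)$ in expectation, and it is absorbed by the term of order $J/m$.

Finally, replace $\ell(\theta;z)$ by $(b^2/\eta)\,\ell(\theta/b;z)$ for some $b>0$. The new losses are $L$-smooth. Their D-SGD iterates at step size $\eta$ are $b$ times those analyzed above, and all risks are multiplied by $b^2/\eta$. Choose $b$ so that $D^2=9b^2T/L_0$ in part a), and so that $R^*=5b^2/(2\eta L_0)$ in part b). Since $L_0\asymp\eta L$ and $J\asymp\log T/\log\log T$, the stated bounds follow. ∎
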